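# Logarithmic sample complexity for linear chance constraints with independent, bounded, nondegenerate coefficients of known mean

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much data is needed to exploit distributional information in robust linear optimization. Each constraint has $n$ independent coefficients with known means, known bounded ranges, and variances bounded below relative to those ranges. Their distributions are otherwise unknown. We show that $N$ observations of each coefficient determine the violation probabilities of all decisions simultaneously, with error of order $\sqrt{(\log n)/N}$. This rate is optimal. If the means are unknown, order $n$ observations are necessary. We then construct from the data one product distribution that can safely replace the true one for every decision and every risk level $\epsilon\le1/2$, provided $\epsilon$ is tightened to $\epsilon^{1+\delta}$. At fixed confidence, $O(\delta^{-2}\log(1/\delta)\log(n/\delta))$ observations suffice, whatever the value of $\epsilon$. For symmetric log-concave coefficients satisfying an edge condition, such as uniform and triangle coefficients, and for $\epsilon\le1/4$, the resulting safety margins are within a factor $1+O(\delta)$ of the exact ones. We apply this to inventory control with quality of service constraints.

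**Keywords** Robust optimization, Chance constraints, Sample complexity, Empirical processes, Inventory control.

## 1 Introduction

A linear program (LP) with uncertain data can be protected against infeasibility, at a cost in objective value. Bertsimas and Sim [BS04] studied this price of robustness when the coefficients are independent and symmetric about known nominal values, within known ranges. Kang, Brisimi and Paschalidis [KBP15] showed that knowing the distributions lowers the price considerably. They called the gain the *estimation discount* and suggested that it can justify the cost of collecting data. Their analysis takes the distributional information as given, so it does not say how much data is required.

There are two reasons to expect that a great deal is required. The decision is chosen after the data are seen, so the optimizer can exploit estimation errors in $n$ dimensions. Moreover, the events of interest have a small probability $\epsilon$ and may never occur in the sample.

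Existing guarantees reflect these difficulties. Those for scenario and sample approximation methods require at least order $n/\epsilon$ observations [CG08, LA08]. Hong, Huang and Lam [HHL21] certify feasibility with order $1/\epsilon$ observations. Bertsimas, Gupta and Kallus [BGK18] use independence to construct uncertainty sets valid at every risk level, but these rest on Chernoff-type bounds and remain conservative with unlimited data. General guarantees for the product of the empirical marginals require a sample size linear in $n$ [GHTZ21]. The normal approximation [BMHD26] needs only two moments, but its error does not vanish for decisions concentrated on a few coefficients.

We show that far less data suffices. We assume independent coefficients with known means and ranges, and a lower bound on their normalized variances. At a fixed confidence level, the results are as follows.

1. **Additive error.** A reweighted product of the empirical marginals estimates the violation probability of *every* decision within $O(\sqrt{(\log n)/N})$ (Theorem 1). No smoothness or symmetry is assumed, and the constraint is not relaxed.
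2. **Relative error.** For probabilities of at least $\epsilon$, the error in the logarithm is $O(\log(1/\epsilon)\sqrt{(\log n)/N})$, once $N$ exceeds a multiple of $\log n$. This holds for sufficiently spread-out decisions. It holds for all decisions if the extreme values of each coefficient have probabilities bounded below (Theorem 2).
3. **A safe distribution.** One product distribution, learned from a sample whose size is logarithmic in $n$ and independent of $\epsilon$, is safe for all decisions and all $\epsilon\le1/2$ after a slight tightening of $\epsilon$ (Theorem 3). For symmetric log-concave coefficients satisfying an edge condition, and $\epsilon\le1/4$, its safety margins are nearly exact (Corollary 1).
4. **Optimality.** The first rate cannot be improved. Neither can the second, in its version for all decisions, when $\log(1/\epsilon)\le\sqrt n$. With unknown means, order $n$ observations are necessary (Theorem 4).

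The proofs rest on a cancellation. When $k$ coefficients dominate a constraint, overfitting multiplies the error by about $\sqrt k$. However, the deviation from a normal distribution then has size only $1/\sqrt k$. A second argument converts additive accuracy over all decisions into relative accuracy in the tails.

The closest dimension-free result we know is the Wasserstein inequality of Bickel and Freedman [BF81] for sums of centered independent variables. It controls probabilities only after the threshold is shifted, and it gives no relative accuracy. Zolotarev [Zol65] compared two sums through pseudomoments. Huang, Lam and Liu [HLL24] studied how missing tail information affects rare-event estimates for a single i.i.d. sum. We borrow Lindeberg's replacement method, Hoeffding's averaging argument [Hoe63], and the separation of large and small weights used for threshold functions [Ser07]. Inequality (4) below is a local tail bound in the spirit of [DL08, KK19].

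Section 2 develops the estimates, their use in optimization, and the lower bounds. Section 3 treats inventory control, and Section 4 concludes. Two proofs are deferred to the Appendix.

**Notational Conventions:** Vectors are boldface, and $\mathbf y'$ is the transpose of $\mathbf y$. We write $\|\mathbf y\|$ for the Euclidean norm and $\|\mathbf y\|_{(\Gamma)}$ for the sum of the $\min\{\Gamma,n\}$ largest $|y_j|$. The vector $\mathbf y_A$ is $\mathbf y$ with its entries outside $A$ set to zero. For a product distribution $\mu$, the marginals are $\mu_j$ and $\mu_A$. The positive constants $c,C$ may change from line to line. They depend only on the parameter $\sigma$ introduced below.

## 2 Robust Linear Optimization with Estimated Distributions

### 2.1 A Linear Programming Problem with Unknown Distributions

Consider the chance constrained problem

$$
\begin{aligned}
\text{maximize}\quad&\mathbf c'\mathbf x\\
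\text{subject to}\quad&\mathbf P\Big[\sum_{j=1}^n(\overline a_{ij}+\hat a_{ij}\eta_{ij})x_j>b_i\Big]\le\epsilon_i,\quad i=1,\dots,m,\\
&\mathbf l\le\mathbf x\le\mathbf u,
\end{aligned}\tag{1}
$$

where the means $\overline a_{ij}$ and half-widths $\hat a_{ij}$ are known. Until Section 2.4 we treat one row and drop its index.

Let $\mathcal P_\sigma$ be the set of product distributions on $[-1,1]^n$ whose marginals have mean zero and variance at least $\sigma^2>0$.

**Assumption A** *The distribution $\mu$ of $\boldsymbol\eta$ belongs to $\mathcal P_\sigma$. We observe $N$ independent copies of $\boldsymbol\eta$.*

This assumption is in effect throughout, except in Theorem 4(b). The marginals need not be identical. For product distributions $\mu,\nu$, define

$$
T_\nu(\mathbf y,t)=\mathbf P_\nu[\mathbf y'\boldsymbol\eta>t],\qquad
D(\mu,\nu)=\sup_{\mathbf y,t}|T_\mu(\mathbf y,t)-T_\nu(\mathbf y,t)|.
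$$

The violation probability of $\mathbf x$ is $T_\mu(\mathbf y,t)$, with $y_j=\hat a_jx_j$ and $t=b-\sum_j\overline a_jx_j$. A *marginal tail* of $\mu$ is any of the $2n$ functions $F(s)=\mathbf P_\mu[\pm\eta_j>s]$.

Our estimators use the known means through the following operation, familiar from Euclidean likelihood [Owe01]. If $\pi_j$ is a distribution on $[-1,1]$ with mean $m_j$ and variance $v_j>2|m_j|$, its *recentering* is

$$
\pi_j^\circ(du)=\Big(1-\frac{m_j(u-m_j)}{v_j}\Big)\pi_j(du).\tag{2}
$$

This is a probability distribution with mean zero. If $v_j\le2|m_j|$, let $\pi_j^\circ$ be uniform on $\{-1,1\}$. Product distributions are recentered coordinatewise.

Let $\tilde\mu$ be the product of the $n$ empirical marginals. For a confidence parameter $\beta\in(0,1/2]$, set

$$
\hat\mu=\tilde\mu^\circ,\qquad \gamma=\sqrt{\frac{\log(2n/\beta)}N}.
$$

### 2.2 Comparing Two Product Distributions

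The results of this subsection involve no sampling. To *replace* a set of coordinates means to change their marginals from those of $\mu$ to those of $\nu$.

**Lemma 1** *Let $\alpha=\sigma^6/64$. For every $\nu\in\mathcal P_\sigma$ and every $\mathbf y$, we have $\mathbf P_\nu[\mathbf y'\boldsymbol\eta\ge\alpha\|\mathbf y\|]\ge\alpha$.*

*Proof:* Take $\|\mathbf y\|=1$ and $Y=\mathbf y'\boldsymbol\eta$. Then $\sigma^2\le\mathbf E[Y^2]\le1$ and $\mathbf E[Y^4]\le3$. Hölder's inequality gives $\mathbf E|Y|\ge\sigma^3/\sqrt3$. Since $Y$ has mean zero, the Cauchy–Schwarz inequality yields

$$
\sigma^3/4\le\mathbf E[Y_+]\le\alpha+\sqrt{\mathbf P[Y\ge\alpha]}.
$$

The claim follows because $\alpha\le\sigma^3/8$. □

The next lemma shows that an error bound valid for all weight vectors improves automatically away from the origin.

**Lemma 2** *Let $\mu,\nu\in\mathcal P_\sigma$ and $D=D(\mu,\nu)$. For all $\mathbf y\ne\mathbf0$ and all $t$,*

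$$
|T_\mu(\mathbf y,t)-T_\nu(\mathbf y,t)|\le CD\exp\Big(-\frac{t^2}{128\|\mathbf y\|^2}\Big).
$$

*Proof:* Write $d=T_\nu-T_\mu$. Replacing a set $B$ changes the violation probability by

$$
\mathbf E[d(\mathbf y_B,t-W)],\qquad W=\sum_{j\notin B}y_j\eta_j,\tag{3}
$$

where the coordinates outside $B$ have their current distributions.

Let $\varphi(z)$ be the supremum of $|d(\mathbf y,t)|$ over $\mathbf y\neq\mathbf 0$ and $|t|\ge z\|\mathbf y\|$. Fix $\|\mathbf y\|=1$ and $|t|\ge z\ge2$. Split the coordinates at the first index where the partial sum of the $y_j^2$ exceeds $1/2$. This gives a singleton and two sets with $\|\mathbf y_B\|^2\le1/2$. Replace these three sets in turn.

At each step, Hoeffding's inequality gives $\mathbf P[|W|>z/8]\le2e^{-z^2/128}$. Outside this event, $|t-W|\ge7z/8$. For the singleton, the integrand in (3) then vanishes, since $7z/8>1$. For the other two sets, $|t-W|\ge1.2z\|\mathbf y_B\|$. Hence

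$$
\varphi(z)\le3\varphi(1.2z)+6De^{-z^2/128}.
$$

Since $\varphi$ vanishes beyond $\sqrt n$, iteration yields

$$
\varphi(z)\le6D\sum_{i\ge0}3^ie^{-1.44^iz^2/128}\le CDe^{-z^2/128},\qquad z\ge2.
$$

For $z<2$, use $\varphi\le D$. □

We now define a weaker discrepancy, which sampling will control. Let

$$
R(\mu,\nu)=\sup\big|\mathbf E_\mu[g(\mathbf y'\boldsymbol\eta)]-\mathbf E_\nu[g(\mathbf y'\boldsymbol\eta)]\big|.
$$

The supremum runs over integers $k\ge1$, vectors $\mathbf y$ with at most $k$ nonzero entries, and functions $g:\mathbb R\to\mathbb R$ with total variation at most one and $|g|\le k^{-1/2}$. Note that $R$ satisfies the triangle inequality.

**Proposition 1** *If $\mu,\nu\in\mathcal P_\sigma$, then $D(\mu,\nu)\le CR(\mu,\nu)$.*

*Proof:* Abbreviate the two quantities to $D$ and $R$. By Lemma 2, there is $\rho\in(0,1/2]$, depending only on $\sigma$, such that

$$
|d(\mathbf z,s)|\le D/2\quad\text{whenever }\|\mathbf z\|\le\rho\text{ and }|s|\ge\alpha/2.
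$$

Fix $t$ and a unit vector $\mathbf y$, ordered so that $|y_1|\ge\dots\ge|y_n|$. Let $k$ be the largest index with $\sum_{j\ge k}y_j^2\ge\rho^2$. We replace $A=\{1,\dots,k-1\}$, then $\{k\}$, and then $B=\{k+1,\dots,n\}$.

*Replacing $A$.* Under $\mu$, the sum $W=\sum_{j\ge k}y_j\eta_j$ has standard deviation $s\in[\sigma\rho,1]$. Its terms are bounded by $|y_k|\le k^{-1/2}$. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives

$$
\mathbf P[W>t-v]=\Phi\Big(\frac{v-t}s\Big)+g(v),\qquad |g|\le\frac1{s\sqrt k}.
$$

The total variation of $g$ is at most two. Thus $\mathbf E[g(\mathbf y_A'\boldsymbol\eta)]$ changes by at most $2R/s$.

For the normal term, replace the coordinates of $A$ one at a time. Averaging over the coordinates other than $j$ leaves a function $\psi(\eta_j)$ with $|\psi''|\le y_j^2/s^2$. Both marginals have mean zero, so we may subtract the tangent of $\psi$ at zero. On $[-1,1]$, the remainder has supremum norm and total variation at most $y_j^2/s^2$. Extending it by constants, we see that this replacement costs at most $Ry_j^2/s^2$. The total for the normal term is at most $R/s^2$.

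*Replacing $k$.* The conditional violation probability is a monotone function of $\eta_k$ with values in $[0,1]$. The change is therefore at most $R$.

*Replacing $B$.* Here $\|\mathbf y_B\|<\rho$, so $\|\mathbf y_{B^c}\|\ge1/2$. Apply Lemma 1 to $\mathbf y_{B^c}$ if $t\le0$, and to $-\mathbf y_{B^c}$ otherwise. With probability at least $\alpha$, we get $|t-\mathbf y_{B^c}'\boldsymbol\eta|\ge\alpha/2$. By (3) and the choice of $\rho$, the change is at most $(1-\alpha/2)D$.

Adding the three estimates and taking the supremum over $(\mathbf y,t)$ gives

$$
D\le\frac{4R}{\sigma^2\rho^2}+\Big(1-\frac\alpha2\Big)D.
$$

Since $D\le1$, we may rearrange. □

We next pass from additive to relative error. For $L\ge1$, write $T_\nu^L=\max\{T_\nu,e^{-L}\}$.

**Proposition 2** *Let $K=17/\alpha$. For every $\mathbf y$ and $L\ge1$ there is a set $H$ of at most $KL$ coordinates with the following property. For all $\mu,\nu\in\mathcal P_\sigma$ and all $t$, the distribution $\pi=\mu_H\otimes\nu_{H^c}$ satisfies*

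$$
\Big|\log\frac{T^L_\pi(\mathbf y,t)}{T^L_\mu(\mathbf y,t)}\Big|\le CL\,D(\mu,\nu).
$$

*The set $H$ is empty if $\|\mathbf y\|^2\ge KL\|\mathbf y\|_\infty^2$.*

*Proof:* Put $\Gamma=\lceil16L/\alpha\rceil<KL$. If $\mathbf y$ has at most $\Gamma$ nonzero entries, take $H$ to be its support, and all the claims are immediate. Otherwise, choose $r>0$ such that

$$
\sum_j\min\{1,y_j^2/r^2\}=\Gamma,
$$

and let $H=\{j:|y_j|>r\}$. Then $|H|\le\Gamma$. If $\|\mathbf y\|^2>\Gamma\|\mathbf y\|_\infty^2$, then $r>\|\mathbf y\|_\infty$ and $H$ is empty.

Partition $H^c$ greedily into *full* groups, with $r^2\le\|\mathbf y_B\|^2<2r^2$, and one leftover group with $\|\mathbf y_B\|<r$. Since $\|\mathbf y_{H^c}\|^2=(\Gamma-|H|)r^2$, the number of full groups lies between $(\Gamma-|H|)/2$ and $\Gamma$. The full groups and the singletons of $H$ together form $M\ge\Gamma/2$ disjoint *blocks*, each of norm at least $r$.

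We first show that every $\xi\in\mathcal P_\sigma$ satisfies

$$
T_\xi^L(\mathbf y,t-\alpha r)\le\theta\,T_\xi^L(\mathbf y,t)\quad\text{for all }t,\qquad\theta=1+2/\alpha^2.\tag{4}
$$

Let $G$ be the event that at least $\alpha M/2$ blocks make a nonpositive contribution to $\mathbf y'\boldsymbol\eta$. By Lemma 1 and Chernoff's bound, $\mathbf P_\xi[G^c]\le e^{-\alpha M/8}\le e^{-L}$.

Now choose a block uniformly at random and resample it. This preserves the distribution $\xi$. Given any outcome in $G$, Lemma 1 shows that the sum increases by at least $\alpha r$ with probability at least $\alpha^2/2$. Therefore

$$
T_\xi(\mathbf y,t)\ge\frac{\alpha^2}2\big(T_\xi(\mathbf y,t-\alpha r)-e^{-L}\big),
$$

which proves (4).

We now replace the groups of $H^c$ one at a time. Suppose that replacing $B$ turns $\xi$ into $\xi'$, and let $W$ be as in (3). Lemma 1 gives $\alpha\mathbf P[W>s]\le T_\xi(\mathbf y,s)$ for all $s$. Apply Lemma 2 to (3), and split according to the events $(t-W)_+\in[ir,(i+1)r)$. With $D=D(\mu,\nu)$, we obtain

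$$
\begin{aligned}
|T_{\xi'}(\mathbf y,t)-T_\xi(\mathbf y,t)|
&\le CD\sum_{i\ge0}e^{-i^2/256}\,\mathbf P[W>t-(i+1)r]\\
&\le\frac{CD}\alpha\,T_\xi^L(\mathbf y,t)\sum_{i\ge0}e^{-i^2/256}\,\theta^{1+(i+1)/\alpha},
\end{aligned}
$$

where the second inequality iterates (4). The series converges, so $T_{\xi'}^L\le(1+CD)T_\xi^L$ at $(\mathbf y,t)$. The same holds with $\xi$ and $\xi'$ interchanged. There are at most $\Gamma+1$ replacements, and the result follows. □

The coordinates in $H$ will be handled by a simple observation. Suppose $\xi$ and $\xi'$ are product distributions that agree outside $H$. Suppose also that their marginal tails on $H$ satisfy $F^{\xi'}(s+\omega)\le\Theta F^\xi(s)$ for all $s$, where $\Theta\ge1$ and $\omega\ge0$. Replacing one coordinate at a time, and conditioning on the others, gives

$$
T_{\xi'}\Big(\mathbf y,\,t+\omega\sum_{j\in H}|y_j|\Big)\le\Theta^{|H|}\,T_\xi(\mathbf y,t).\tag{5}
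$$

### 2.3 Estimates of the Constraint Violation Probability

#### 2.3.1 An Additive Bound

The following lemma is proved in Appendix A.

**Lemma 3** *With probability at least $1-\beta$, we have $R(\mu,\tilde\mu)\le C\gamma$.*

Define the Hellinger distance by $\operatorname{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 4** *Let $\pi,\pi'$ be product distributions on $[-1,1]^n$.*

*(a) $R(\pi,\pi')\le2\max_j\operatorname{Hel}(\pi_j,\pi'_j)$.*

*(b) Suppose $R(\mu,\pi)\le r\le c$. Then each density $d\pi_j^\circ/d\pi_j$ lies in $[e^{-Cr},e^{Cr}]$. Moreover, $\pi^\circ\in\mathcal P_{\sigma/2}$ and $D(\mu,\pi^\circ)\le Cr$.*

*Proof:* (a) The squared Hellinger distance is subadditive over products, and the $L^1$ distance is at most $2\operatorname{Hel}$. On $k$ coordinates, the $L^1$ distance is thus at most $2\sqrt k\max_j\operatorname{Hel}(\pi_j,\pi_j')$. The test functions are bounded by $k^{-1/2}$.

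(b) Take $k=1$ and the test functions $u/2$ and $u^2/2$, extended by constants outside $[-1,1]$. They show that the first two moments of $\pi_j$ and $\mu_j$ differ by at most $2r$. For small $r$, it follows that $v_j\ge\sigma^2/2$ and that the density in (2) is within $8r/\sigma^2$ of one. This proves the first two claims. By (a), $R(\mu,\pi^\circ)\le Cr$. Now apply Proposition 1 with $\sigma/2$ in place of $\sigma$. □

Proposition 1 and Lemma 4(a) have a consequence of independent interest: on $\mathcal P_\sigma$, we have $D(\mu,\nu)\le C\max_j\operatorname{Hel}(\mu_j,\nu_j)$, with no dependence on $n$.

**Theorem 1** *Let Assumption A be in effect. With probability at least $1-\beta$,*

$$
\sup_{\mathbf y\in\mathbb R^n,\ t\in\mathbb R}\big|T_{\hat\mu}(\mathbf y,t)-T_\mu(\mathbf y,t)\big|\le C\sqrt{\frac{\log(2n/\beta)}N}.
$$

*Proof:* If $\gamma\le c$, combine Lemmas 3 and 4(b). Otherwise, the bound is trivial for $C\ge1/c$. □

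#### 2.3.2 Relative Bounds

**Theorem 2** *Let Assumption A be in effect and let $\gamma\le c$. With probability at least $1-\beta$, the following hold for all $L\ge1$ and all $(\mathbf y,t)$ with $T_\mu(\mathbf y,t)\ge e^{-L}$.*

*(a) If $\|\mathbf y\|^2\ge CL\|\mathbf y\|_\infty^2$, then*

$$
\Big|\log\frac{T_{\hat\mu}(\mathbf y,t)}{T_\mu(\mathbf y,t)}\Big|\le C\gamma L.
$$

*(b) Suppose the smallest and largest points in the support of each $\mu_j$ have mass at least $\lambda>0$, and $\gamma\le c\lambda$. Then the same quantity is at most $C\gamma L/\lambda$, with no restriction on $\mathbf y$.*

*Proof:* On the event of Lemma 3, we have $\hat\mu\in\mathcal P_{\sigma/2}$ and $D(\mu,\hat\mu)\le C\gamma$. Apply Proposition 2 with parameters $\sigma/2$ and $2L$, and let $\pi=\mu_H\otimes\hat\mu_{H^c}$. At $(\mathbf y,t)$,

$$
|\log(T_\pi^{2L}/T_\mu)|\le C\gamma L<L.
$$

Hence $T_\pi^{2L}>e^{-2L}$, which means that $T_\pi^{2L}=T_\pi$.

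In case (a), $H$ is empty and $\pi=\hat\mu$. In case (b), every value $F(s)$ of a marginal tail is either zero or at least $\lambda$. Where it is zero, so is the corresponding tail of $\hat\mu$, because the observations lie in the support almost surely. Elsewhere, the ratio of the two tails lies between $e^{-C\gamma/\lambda}$ and $e^{C\gamma/\lambda}$. Apply (5) in both directions, with $\omega=0$. □

#### 2.3.3 A Safe Distribution

In general, a sample can miss the extreme values of a coefficient, and $\hat\mu$ can then assign probability zero to a possible violation. We correct this by giving extra weight to the extremes. Set

$$
\ell=16\log\frac{8nN}\beta,\qquad\zeta=\sqrt{\ell/N},\qquad h=\zeta\sqrt{\log(3+N/\ell)}.
$$

For each coordinate, give the $i$th smallest observation the weight

$$
p_i=1+\sqrt{\frac\ell i}+\sqrt{\frac\ell{N+1-i}},\qquad i=1,\dots,N.
$$

Add the points $-1$ and $1$, with weights $p_0=p_{N+1}=\ell$. Normalize the weights and recenter by (2). Let $\mu^*$ be the product of the resulting distributions. It depends on neither the decision nor the risk level.

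Safety of $\mu^*$ needs only Assumption A. One of our two tightness statements also uses an edge condition.

**Assumption B** *There is $\lambda\in(0,1]$ such that every marginal tail $F$ of $\mu$ satisfies*

$$
\sqrt{F(s)}-\sqrt{F(s')}\ge\lambda(s'-s)\qquad\text{whenever }s<s'<1\text{ and }F(s)<\lambda^2.
$$

The triangle, uniform and reverse-triangle distributions of [KBP15] satisfy this with $\lambda=1/2$. Indeed, their tails on $[0,1]$ are $(1-s)^2/2$, $(1-s)/2$ and $(1-s^2)/2$. The assumption also holds whenever $-1$ and $1$ each have mass at least $\lambda^2$.

**Theorem 3** *Let Assumption A be in effect. There is a constant $C_1$, depending only on $\sigma$, such that the following holds whenever $\delta:=C_1h\le1/2$. With probability at least $1-\beta$, simultaneously for all $\mathbf y$, $t$ and $\epsilon\in(0,1/2]$:*

*(a) If $T_{\mu^*}(\mathbf y,t)\le\epsilon^{1+\delta}$, then $T_\mu(\mathbf y,t)\le\epsilon$.*

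*(b) Suppose Assumption B holds and $\delta\le\lambda/2$. If $T_\mu(\mathbf y,t)\le\epsilon^{1+2\delta/\lambda}$, then*

$$
T_{\mu^*}\Big(\mathbf y,\ t+\frac\delta\lambda\|\mathbf y\|_{(\Gamma)}\Big)\le\epsilon^{1+\delta},\qquad\Gamma=\lceil C\log(1/\epsilon)\rceil.
$$

*The shift of $t$ can be omitted if each $\mu_j$ has mass at least $\lambda^2$ at both $-1$ and $1$.*

*(c) Let $1\le N'\le cN/(\ell\log^2(1/\epsilon))$. Suppose some test based on $N'$ observations accepts with probability at least $2/3$ under $\mu$, and with probability at most $1/3$ under every $\nu\in\mathcal P_\sigma$ with $T_\nu(\mathbf y,t)>\epsilon$. Then $T_{\mu^*}(\mathbf y,t)\le2\epsilon^{1-\delta}$.*

For any $\delta_0\le1/2$, we have $\delta\le\delta_0$ as soon as

$$
N\ge C\delta_0^{-2}\log\frac1{\delta_0}\,\log\frac n{\beta\delta_0}.\tag{6}
$$

Part (c) needs no edge condition. It says that $\mu^*$ nearly certifies every decision that any valid method could certify from a sample smaller by logarithmic factors.

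*Proof:* We first compare $\mu^*$ with $\mu$ on halfspaces and on marginal tails. Taking $C_1$ large makes $h$ as small as needed. In particular, $N\ge\ell$.

*Halfspaces.* Let $\mathbf e=(0,1,\dots,1,0)$ be the unmodified weights. The function $\sqrt{1+u}-1$ is subadditive on $u\ge0$, and its square is at most $\min\{u,u^2\}$. Hence

$$
\sum_{i=0}^{N+1}(\sqrt{p_i}-\sqrt{e_i})^2
\le2\ell+4\int_0^N\min\Big\{\sqrt{\frac\ell s},\frac\ell s\Big\}\,ds
=\ell\Big(10+4\log\frac N\ell\Big)\le14Nh^2.
$$

Thus $(\sqrt{p_i/N})_i$ is within $4h$ of the unit vector $(\sqrt{e_i/N})_i$, and normalization at most doubles this distance. Before recentering, each marginal is therefore within Hellinger distance $8h$ of $\tilde\mu_j$. By Lemmas 3 and 4, with probability at least $1-\beta/2$,

$$
\mu^*\in\mathcal P_{\sigma/2},\qquad D(\mu,\mu^*)\le Ch,\tag{7}
$$

and recentering changes each mass by a factor between $e^{-Ch}$ and $e^{Ch}$.

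*Marginal tails.* For a marginal tail $F$, let $i(s)$ count the observations of $\pm\eta_j$ that exceed $s$. We may represent $i(s)$ as the number of $N$ independent uniform variables that fall below $F(s)$. A binomial proportion satisfies $\mathbf P[|\sqrt{\hat p}-\sqrt p|>v]\le2e^{-Nv^2}$ [Oka59]. Apply this with $v=\zeta/4$, at $p=1/N,\dots,1$, for all $2n$ tails. Monotonicity extends the estimate to every $p$ with an extra error of $N^{-1/2}\le\zeta/4$. So, with probability at least $1-\beta/2$,

$$
\big|\sqrt{i(s)}-\sqrt{NF(s)}\big|\le\sqrt\ell/2\qquad\text{for all }F\text{ and }s.
$$

For $-1\le s<1$ and $i=i(s)$, the total weight $P(s)$ beyond $s$ lies between $\ell+i+\sqrt{\ell i}$ and $\ell+i+4\sqrt{\ell i}$. Consequently,

$$
NF(s)\le(\sqrt i+\sqrt\ell/2)^2\le P(s)\le(\sqrt i+2\sqrt\ell)^2\le N(\sqrt{F(s)}+3\zeta)^2.
$$

The sum of all weights lies between $N$ and $N(1+6\zeta)$. Hence the corresponding tail $F^*$ of $\mu^*$ satisfies

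$$
e^{-Ch}F(s)\le F^*(s)\le e^{Ch}(\sqrt{F(s)}+3\zeta)^2.\tag{8}
$$

Outside $[-1,1)$ the two tails coincide, so (8) holds for all $s$.

From now on, assume (7) and (8). Let $L=2\log(1/\epsilon)$. Take $H$ from Proposition 2 with parameter $\sigma/2$, and choose the constant in $\Gamma$ so that $|H|\le\Gamma$. Put $\pi=\mu_H\otimes\mu^*_{H^c}$ and $\pi'=\mu^*_H\otimes\mu_{H^c}$. For this $\mathbf y$ and every threshold, Proposition 2 gives

$$
T_\mu\le e^{ChL}\max\{T_\pi,\epsilon^2\},\qquad
T_{\mu^*}\le e^{ChL}\max\{T_{\pi'},\epsilon^2\}.\tag{9}
$$

(a) By (5) and (8), $T_\pi\le e^{ChL}T_{\mu^*}$. For $C_1$ large enough, (9) yields

$$
T_\mu\le\epsilon^{-\delta}\max\{T_{\mu^*},\epsilon^2\}\le\epsilon.
$$

(b) Put $\omega=3\zeta/\lambda\le\delta/\lambda$. For $s+\omega<1$, we have

$$
\sqrt{F(s+\omega)}+3\zeta\le(1+3\zeta/\lambda)\sqrt{F(s)}.
$$

This follows from monotonicity if $F(s)\ge\lambda^2$, and from Assumption B otherwise. For $s+\omega\ge1$, we have $F^*(s+\omega)=0$. Thus (8) gives $F^*(s+\omega)\le e^{Ch/\lambda}F(s)$ for all $s$. By (5) and (9),

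$$
T_{\mu^*}(\mathbf y,t+\omega\|\mathbf y\|_{(\Gamma)})\le\epsilon^{-\delta/\lambda}\max\{T_\mu(\mathbf y,t),\epsilon^2\}\le\epsilon^{1+\delta}.
$$

With the stated masses at $\pm1$, we have $F(s)\ge\lambda^2$ for every $s<1$. The same argument then works with $\omega=0$.

(c) Let $\tau=1/(4N'\Gamma)$. Obtain $\nu\in\mathcal P_\sigma$ from $\mu$ by mixing each marginal in $H$ with the uniform distribution on $\{-1,1\}$, giving the latter weight $\tau$. Samples of size $N'$ from $\mu$ and $\nu$ are within total variation distance $1/4$. The test therefore accepts under $\nu$ with probability greater than $1/3$, so $T_\nu(\mathbf y,t)\le\epsilon$.

Put $\kappa=18\zeta^2/\tau$. On $[-1,1)$, for coordinates in $H$,

$$
(\sqrt F+3\zeta)^2\le(1+\kappa)\Big(F+\frac\tau2\Big)\le\frac{1+\kappa}{1-\tau}F^\nu.
$$

We have $(1-\tau)^{-\Gamma}\le4/3$. The bound on $N'$ gives $\kappa\Gamma=72N'\Gamma^2\ell/N\le\log(3/2)$. Hence (5) and (8) yield $T_{\pi'}(\mathbf y,t)\le2e^{ChL}\epsilon$, and (9) completes the proof. □

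### 2.4 The Inverse Problem and the Chance Constrained Problem

Construct $\mu^*$ for each row of (1), with $\beta/m$ in place of $\beta$. The *learned problem* is (1) with these distributions and with risk levels $\epsilon_i^{1+\delta}$, where $\epsilon_i\le1/2$. By Theorem 3(a), with probability at least $1-\beta$, all of its feasible solutions are feasible for (1).

Any safe method for known distributions can therefore be applied to the learned problem. For example, the inverse problem of [KBP15] searches for uncertainty budgets whose robust solution passes a Chernoff bound. That search can use their solution-dependent Bound (24), computed under $\mu^*$. It remains valid however many budgets are tried on the same data.

To measure what is lost by learning, define the safety margin

$$
q_\nu(\mathbf y,\epsilon)=\min\{t:T_\nu(\mathbf y,t)\le\epsilon\}.
$$

**Corollary 1** *Let Assumptions A and B be in effect, with $\delta\le\lambda/2$. Suppose the marginals have symmetric log-concave densities. On the event of Theorem 3, for all $\mathbf y$ and all $\epsilon\in(0,1/4]$,*

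$$
q_\mu(\mathbf y,\epsilon)\le q_{\mu^*}(\mathbf y,\epsilon^{1+\delta})\le(1+C\delta/\lambda)\,q_\mu(\mathbf y,\epsilon).
$$

*If these hypotheses hold for every row, the value of the learned problem is at most that of (1). It is at least the value of (1) with all $\hat a_{ij}$ multiplied by $1+C\delta/\lambda$.*

*Proof:* The first inequality is Theorem 3(a). For the second, take $\mathbf y\ne\mathbf0$. The sum $\mathbf y'\boldsymbol\eta$ has a symmetric log-concave density. Hence $t\mapsto-\log(2T_\mu(\mathbf y,t))$ is convex and vanishes at zero. Since $2\log(1/(2\epsilon))\ge\log(1/\epsilon)$, it follows that

$$
q_\mu(\mathbf y,\epsilon^{1+s})\le(1+2s)\,q_\mu(\mathbf y,\epsilon),\qquad s\ge0.\tag{10}
$$

Apply Lemma 1 to each of the $\Gamma$ largest coordinates, and to the sum of the rest. This gives

$$
\mathbf P_\mu\big[\mathbf y'\boldsymbol\eta\ge\alpha\|\mathbf y\|_{(\Gamma)}\big]\ge\alpha^{\Gamma+1}>\epsilon^{1+C}.
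$$

By (10), $\|\mathbf y\|_{(\Gamma)}\le Cq_\mu(\mathbf y,\epsilon)$. Now combine Theorem 3(b) with (10) for $s=2\delta/\lambda$. The claims about values follow because $q_\mu$ is positively homogeneous in $\mathbf y$. □

### 2.5 Lower Bounds

An *estimator* is any rule that maps the data to a function $\hat T(\mathbf y,t)\in[0,1]$. The next theorem is proved in Appendix B.

**Theorem 4**

*(a) Let $\sigma^2\le1/2$. Let $k\ge1$ be an integer with $M=\lfloor n/k\rfloor\ge256$, and let $N\ge\log M$. For every estimator there is $\mu\in\mathcal P_\sigma$, whose marginals have mass at least $1/4$ at each of $\pm1$, such that with probability at least $1/2$,*

$$
\sup_{(\mathbf y,t):\,T_\mu(\mathbf y,t)\ge4^{-k}}\Big|\log\frac{\hat T(\mathbf y,t)}{T_\mu(\mathbf y,t)}\Big|\ge\frac k{12}\sqrt{\frac{\log M}N}.
$$

*For $k=1$, the same statement holds with $\sup|\hat T-T_\mu|$ on the left.*

*(b) Suppose the means are unknown. For every estimator there is a product distribution $\mu$ on $\{-1,1\}^n$, with variances at least $1/2$, such that with probability at least $1/3$,*

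$$
\sup|\hat T-T_\mu|\ge c\min\{1,\sqrt{n/N}\}.
$$

Fix $\sigma^2\le1/2$, $\lambda\le1/4$ and $\beta<1/2$, and let $n$ be large. Part (a) then matches Theorem 1 up to a constant factor. It also matches Theorem 2(b) for $2\le L\le\sqrt n$. Part (b) shows that knowledge of the means is essential to the logarithmic sample size.

## 3 An Inventory Control Problem with Estimated Demand

### 3.1 Problem Setting

We use the model of [KBP15] over $n$ periods, with backlogging and zero initial stock. The demand in period $k$ is $w_k=\overline w_k+\hat w_k\eta_k$, where $\overline w_k>\hat w_k>0$ are known. The data consist of $N$ demand histories satisfying Assumption A. The quality of service (QoS) constraints require a shortage probability of at most $\epsilon\le1/4$ in each period.

For orders $u_k\ge0$ fixed in advance, let $s_k=\sum_{j\le k}(u_j-\overline w_j)$ be the safety stock. With unit ordering cost $c_o$ and unit holding cost $c_h$, the expectation of the linear cost used in [KBP15] is $c_o\sum_k\overline w_k+S$, where

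$$
S=c_os_n+c_h\sum_{k=1}^ns_k.
$$

We call $S$ the safety cost. Writing $\mathbf y^k=(\hat w_1,\dots,\hat w_k,0,\dots,0)$, the QoS constraints become $s_k\ge q_\mu(\mathbf y^k,\epsilon)$.

### 3.2 The Learned Ordering Plan

Define

$$
s_0^*=0,\qquad s_k^*=\max_{1\le j\le k}q_{\mu^*}(\mathbf y^j,\epsilon^{1+\delta}),\qquad u_k^*=\overline w_k+s_k^*-s_{k-1}^*.
$$

**Corollary 2** *Under the hypotheses of Corollary 1, with probability at least $1-\beta$, the orders $u_k^*$ are nonnegative and satisfy every QoS constraint. Their safety cost is at most $1+C\delta/\lambda$ times that of the best plan fixed in advance with full knowledge of $\mu$.*

*Proof:* Let $q_k=q_\mu(\mathbf y^k,\epsilon)>0$. Among intervals of a given length, a symmetric log-concave density gives the most mass to the centered one. Adding an independent symmetric term therefore cannot decrease a tail probability at a positive threshold. Thus $q_k$ is nondecreasing in $k$, and $s_k=q_k$ is feasible and optimal. Corollary 1 gives $q_k\le s_k^*\le(1+C\delta/\lambda)q_k$, and $s_k^*$ is nondecreasing. The claims follow. □

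If orders are affine functions of past demands, each shortage event is still a halfspace in $\boldsymbol\eta$. Theorem 3(a) therefore covers all such ordering rules at once, including rules fitted to the same data, under Assumption A alone.

## 4 Conclusion

For independent, bounded coefficients with known means and normalized variances bounded below, the optimal uniform error in estimating violation probabilities is of order $\sqrt{(\log n)/N}$. A sample of size (6) yields one distribution that is safe at all risk levels up to $1/2$. For uniform and triangle coefficients and risk levels up to $1/4$, it recovers the exact safety margins within a factor close to one.

These results concern the amount of data. They do not make a nonconvex chance constrained problem easier to solve. The constants, including the constant $C_1$ in the tightened risk level, can be traced through the proofs but are far too large for direct numerical use. Practical constants, the sharp dependence on $\sigma$, and the need for the factors $\log(1/\delta_0)$ in (6) are left open.

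## Appendix

### A Proof of Lemma 3

Let $\mathcal N(\mathcal F,Q,e)$ be the covering number of $\mathcal F$ at radius $e$ in $L^2(Q)$. We use three standard facts [VW96, Sections 2.2, 2.3, 2.6 and 2.7], in which the constants are absolute and $0<e\le1$.

- If $Q_N$ is the empirical measure of $N$ independent draws from $P$, and all $f\in\mathcal F$ satisfy $|f|\le B$, then
$$
\mathbf E\sup_{f\in\mathcal F}|(Q_N-P)f|\le\frac C{\sqrt N}\sup_Q\int_0^B\sqrt{1+\log\mathcal N(\mathcal F,Q,e)}\,de,
$$
where $Q$ ranges over empirical measures of $N$ points.
- Under any probability measure, a class of sets of VC dimension at most $k$ has $(C/e)^{Ck}$ members that approximate every member up to a symmetric difference of measure $e$.
- Under any probability measure on the line, the nondecreasing functions with values in $[0,2]$ have $\log\mathcal N\le C/e$.

The classes below have Borel parametrizations, so their suprema are universally measurable.

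Fix $A\subseteq\{1,\dots,n\}$ with $|A|=k$. Let $\mathcal F$ consist of the functions $g(\mathbf y'\mathbf u)$ on $\mathbb R^A$, where $g$ has total variation at most one and $|g|\le k^{-1/2}$. Each such $g$ is the difference of two nondecreasing functions with values in $[0,2]$.

*Covering numbers.* Let $Q$ be the empirical measure of $\mathbf u_1,\dots,\mathbf u_N$. Each $\mathbf y$ orders these points by $\mathbf y'\mathbf u_i$, with ties broken by index. The order is determined by the set

$$
\{(i,l):i<l,\ \mathbf y'(\mathbf u_i-\mathbf u_l)>0\}.
$$

These sets have VC dimension at most $k$. Hence there are $(C/e)^{Ck}$ representative orders such that every order disagrees with one of them on at most $e^4N^2$ pairs.

Let $U$ and $U'$ be upper sets of equal size for an order and its representative. Every pair with one element in $U\setminus U'$ and the other in $U'\setminus U$ is a disagreement. Thus $|U\triangle U'|\le2e^2N$.

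Take a vector in $[0,2]^N$ that is nondecreasing in the first order, and rearrange it according to the second. Integrating over its level sets shows that it moves by at most $4e^2$ in $L^1(Q)$, and hence by at most $3e$ in $L^2(Q)$. Covering the monotone vectors for each representative order, and taking differences, gives

$$
\log\mathcal N(\mathcal F,Q,e)\le C/e+Ck\log(2/e).
$$

Let $Z_0=\sup_{\mathcal F}|(Q_N-\mu_A)f|$. The first fact, with $B=k^{-1/2}$, now gives

$$
\mathbf E[Z_0]\le C\sqrt{\log(2k)/N}\le C\gamma.
$$

*Concentration.* Changing one observation changes $Z_0$ by at most $2/(N\sqrt k)$. The bounded differences inequality gives

$$
\mathbf E[e^{\theta Z_0}]\le\exp\Big(\theta\,\mathbf E[Z_0]+\frac{\theta^2}{2kN}\Big),\qquad\theta\ge0.\tag{11}
$$

Shift the list of observations of each coordinate in $A$ cyclically, by its own offset. For each of the $N^k$ choices of offsets, the resulting $N$ vectors are again independent with distribution $\mu_A$. The average of their empirical measures is $\tilde\mu_A$. By Jensen's inequality, $Z_A=\sup_{\mathcal F}|(\tilde\mu_A-\mu_A)f|$ satisfies $\mathbf E[e^{\theta Z_A}]\le\mathbf E[e^{\theta Z_0}]$. Therefore (11) yields

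$$
\mathbf P\big[Z_A>\mathbf E[Z_0]+\sqrt2\,\gamma\big]\le e^{-kN\gamma^2}=\Big(\frac\beta{2n}\Big)^k.
$$

There are at most $n^k$ sets of size $k$, so the total failure probability is at most $\sum_{k\ge1}(\beta/2)^k\le\beta$. Finally, $R(\mu,\tilde\mu)=\max_AZ_A$. □

### B Proof of Theorem 4

(a) Put $\theta=\sqrt{(\log M)/(2N)}<1$. On $\{-1,0,1\}$, define

$$
P_0=\Big(\frac14,\frac12,\frac14\Big),\qquad
P_1=\Big(\frac{1+\theta}4,\frac{1-\theta}2,\frac{1+\theta}4\Big).
$$

Form $k$ disjoint blocks of $M$ coordinates. Let $A$ contain one coordinate from each block, chosen uniformly and independently. Give the coordinates in $A$ the distribution $P_1$, and all others $P_0$. For any set $B$ with one coordinate in each block, its indicator vector $\mathbf1_B$ satisfies

$$
T_\mu(\mathbf1_B,k-\tfrac12)=4^{-k}(1+\theta)^{|A\cap B|}.
$$

Let $\hat B$ maximize the estimate of this probability. If all logarithmic errors are less than $\frac k4\log(1+\theta)$, then $|A\cap\hat B|>k/2$. For $k=1$, the same conclusion holds if all additive errors are less than $\theta/8$. Both thresholds are at least $\frac k{12}\sqrt{(\log M)/N}$.

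Fix a block, and let $\hat\jmath$ be the coordinate that $\hat B$ selects from it. Let $\mathbf E_0$ denote expectation when all coordinates in this block follow $P_0$. Let $\Lambda_j$ be the likelihood ratio of $P_1$ to $P_0$ for the observations of coordinate $j$. The probability of a correct selection is

$$
\frac1M\mathbf E_0[\Lambda_{\hat\jmath}]
\le\frac1M\Big(\sum_j\mathbf E_0[\Lambda_j^2]\Big)^{1/2}
=\Big(\frac{(1+\theta^2)^N}M\Big)^{1/2}\le M^{-1/4}\le\frac14.
$$

By Markov's inequality, $\mathbf P[|A\cap\hat B|>k/2]\le1/2$. Some fixed $A$ therefore has the asserted property.

(b) We may assume that $n$ is odd, ignoring one coordinate otherwise. Put $\theta=\frac18\min\{n^{-1/2},N^{-1/2}\}$. Choose $\mathbf s$ uniformly from $\{-1,1\}^n$, and give $\eta_j\in\{-1,1\}$ the mean $\theta s_j$.

For $\mathbf y\in\{-1,1\}^n$, changing $y_j$ from $-s_j$ to $s_j$ increases $T_\mu(\mathbf y,0)$ by $\theta$ times the probability that the other $n-1$ terms sum to zero. For unbiased signs, that probability is at least $c/\sqrt n$, and each sign remains unbiased conditionally on this event. Jensen's inequality, applied to the log-likelihood ratio, shows that the biases multiply this probability by at least $(1-\theta^2)^{(n-1)/2}\ge1/2$. Each such change therefore gains at least $c_0\theta/\sqrt n$, for an absolute constant $c_0>0$.

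If the uniform error is less than $c_0\theta\sqrt n/20$, a maximizer of $\hat T(\mathbf y,0)$ over $\{-1,1\}^n$ differs from $\mathbf s$ in fewer than $n/10$ coordinates.

On the other hand, by Pinsker's inequality, changing one $s_j$ changes the distribution of the data by at most $\sqrt{3N\theta^2/2}<1/5$ in total variation. Each sign is thus guessed incorrectly with probability at least $2/5$. It follows that at least $n/10$ signs are wrong with probability at least $(2/5-1/10)/(9/10)=1/3$. Some fixed $\mathbf s$ has the asserted property. □
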